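\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Does selector control remain optimal when the input is quantized?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies selector control with an actuator that has finitely many levels, the lowest being zero. The system and the cost are linear and monotone, the step responses are increasing and concave, the output limits are constant, and the system starts from rest. We show that rounding the selected input down is optimal for all such problems if and only if the levels are equally spaced. For every other set of rational levels, the problem is NP-hard when the order and the number of outputs may grow. For equally spaced levels and relaxation systems, we identify all finite input sequences that the optimal policy can produce: they are exactly the sigma-delta modulations of decreasing non-negative signals. We also find the optimal long-run input rate for equally spaced levels, and apply the results to pulse charging of batteries.
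\end{abstract}

\section{INTRODUCTION}
A min selector runs one controller for each constraint and applies the smallest of their requests. The resulting bang-ride policy needs neither a horizon nor an online optimizer. Taghavian, Drummond and Johansson~\cite{TDJ} proved that it is nevertheless optimal for linear monotone problems with concave step responses, including standard models of battery charging. Shi \emph{et al.}~\cite{Shi} have since derived related conditions in continuous time from the maximum principle.

Both analyses vary the input by arbitrarily small amounts. The simple hardware that makes selectors attractive often cannot do this. A relay has two levels, and a bank of current sources has a few. With such an actuator, an output can seldom be held at its limit, and the optimal control problem becomes an integer program. A common remedy is to solve the continuous problem and round its cumulative input~\cite{Sager}. This gives a good approximation on a fine time grid, but on a given grid the result need not be optimal or even feasible. We therefore ask whether a selector can solve the integer problem exactly, and what takes the place of the riding phase when it does.

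\subsection{Contributions}
We consider linear monotone problems with increasing concave step responses, constant limits and zero initial state. The selected input is rounded down to a finite set of levels whose smallest element is zero.

We first obtain a dichotomy in terms of the actuator. If the levels are equally spaced, the selector is optimal for every such system, cost and horizon. Otherwise, it fails on a first-order system (Theorem~\ref{thm:opt}). This failure is not peculiar to selectors: for each fixed set of unequally spaced rational levels, the problem is NP-hard when the order and the number of outputs are unrestricted (Theorem~\ref{thm:hard}).

Our main result concerns equally spaced levels and relaxation systems, whose impulse responses are positive combinations of non-increasing exponentials. A finite sequence is generated by the selector for some such system if and only if it is the sigma-delta modulation of a decreasing non-negative signal (Theorem~\ref{thm:shape}). In particular, the optimal input passes through periodic stages with evenly spread pulses and decreasing mean values. This describes the whole transient, for any order and any number of outputs. Finally, for equally spaced levels, we determine the optimal cumulative input up to a bounded error (Theorem~\ref{thm:rate}).

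Section~\ref{sec:problem} states the problem and discusses related work. Section~\ref{sec:opt} proves the dichotomy, and Section~\ref{sec:shape} describes the optimal inputs. Section~\ref{sec:app} treats battery charging, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
Inequalities between vectors or matrices hold entrywise, and $y_{i,t}$ is entry $i$ of $y_t$. The words increasing and decreasing are used in the non-strict sense. The floor and ceiling are $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$, and $0^0=1$. All times are integers.

\section{QUANTIZED MONOTONE OPTIMAL CONTROL PROBLEMS}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t+Du_t,
\end{equation}
with $x_0=0$, one input and $p$ outputs. Let $\mathcal U$ be a finite set of at least two levels with $\min\mathcal U=0$, and let $y_{\max}\ge0$. We study the problem
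\begin{equation}\label{eq:ocp}
\begin{array}{rl}
\underset{u}{\text{maximize}}&J(u)=\sum_{t=0}^{T-1}(Ex_t+Fu_t)\\
\text{subject to}&y_t\le y_{\max},\ \ u_t\in\mathcal U,\ \ 0\le t<T.
\end{array}
\end{equation}
The impulse response of output $i$ is $g_{i,0}=D_i$ and $g_{i,k}=C_iA^{k-1}B$ for $k\ge1$. Two assumptions are in force throughout.

\begin{assumption}[monotone system and cost]\label{ass:mon}
The matrices $A$, $B$, $E$ and $F$ are non-negative.
\end{assumption}

\begin{assumption}[increasing concave step responses]\label{ass:conc}
For every $i$, we have $g_{i,0}>0$ and $g_{i,0}\ge g_{i,1}\ge\dots\ge0$.
\end{assumption}

These correspond to the hypotheses of \cite[Theorem~3]{TDJ}, with $g_{i,k}\ge0$ added so that negative inputs are never needed. Some results concern the following subclass~\cite{Willems}, in which we allow integrators.

\begin{definition}
System \eqref{eq:sys} is a \emph{relaxation system} if the impulse response of each output is a non-empty finite sum
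\begin{equation}\label{eq:relax}
g_k=\sum_m c_m\lambda_m^k,\quad k\ge0,
\end{equation}
with $c_m>0$ and $\lambda_m\in[0,1]$. These parameters may differ between outputs.
\end{definition}

Let $K_i(x)=(y_{i,\max}-C_ix)/D_i$. The \emph{quantized bang-ride policy} is the selector
\begin{equation}\label{eq:br}
u^{br}_t=\max\{v\in\mathcal U\mid v\le\min_iK_i(x_t)\}.
\end{equation}
It is well defined for all $t\geq 0$. Indeed, $Cx_0\le y_{\max}$ and
\[
C_ix_{t+1}=\sum_{k=0}^tg_{i,k+1}u_{t-k}\le y_{i,t}\le y_{i,\max},
\]
so the level zero is always available.

We work with the cumulative input $\sigma_t=u_0+\dots+u_{t-1}$, and put $\sigma_t=0$ for $t\le0$. Define $\pi_{i,k}=g_{i,k-1}-g_{i,k}\ge0$, $g_{i,\infty}=\lim_kg_{i,k}$, and
\begin{align}
Y_i(t,z)&=g_{i,0}z-\sum_{k\ge1}\pi_{i,k}\sigma_{t-k}\label{eq:Y1}\\
&=g_{i,\infty}z+\sum_{k\ge1}\pi_{i,k}(z-\sigma_{t-k}).\label{eq:Y2}
\end{align}
Summation by parts gives $y_{i,t-1}=Y_i(t,\sigma_t)$ for $t\ge1$. Also, $Y_i(0,\sigma_0)=0\le y_{i,\max}$. The cost becomes
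\begin{equation}\label{eq:J}
J(u)=F\sigma_T+\sum_{k=1}^{T-1}EA^{k-1}B\,\sigma_{T-k}.
\end{equation}

\subsection{Related problems}
Inequalities with the sign pattern of \eqref{eq:Y1} have a greatest solution, and this survives integrality constraints~\cite{CV,Chandra}. The positive part of Theorem~\ref{thm:opt} applies this classical idea to the cumulative input, which also appears in the proof of \cite[Theorem~3]{TDJ}. When all outputs are moving sums, that part and Lemma~\ref{lem:sub} are familiar properties of greedy traffic shapers~\cite{NC}. Jeavons and Cooper~\cite{JC} showed that the constraints closed under maxima form a maximal tractable class. Theorem~\ref{thm:hard} is in the same spirit, but has only time-invariant linear constraints at its disposal. A greedy rule with uniform levels is also optimal, under suitable conditions, in a different problem of converter design~\cite{OM}.

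For two levels and a single output with $g_k=\lambda^k$, policy \eqref{eq:br} is the neuron model of Nagumo and Sato~\cite{NS}. Its firing rate is a devil's staircase, analyzed further by Hata~\cite{Hata}. Evenly spread sequences are also known to minimize multimodular average costs~\cite{Hajek}. These results concern stationary behavior, whereas Theorem~\ref{thm:shape} describes transients. Its closest unquantized analogue is the concavity of renewal functions for lifetimes with decreasing failure rate~\cite{Brown}, which corresponds to a single output.

\section{OPTIMALITY OF QUANTIZED BANG-RIDE POLICIES}\label{sec:opt}
An example shows that rounding can destroy optimality. Let $y_t=u_t+0.9u_{t-1}$ and $y_{\max}=1$. With $\mathcal U=\{0,1\}$, the selector applies $1,0,1,0,\dots$. With $\mathcal U=\{0,0.1,1\}$, it applies $1,0.1,0.1,\dots$. Adding a level has thus divided its long-run input by five. The cause is the spacing of the levels.

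\begin{theorem}\label{thm:opt}
Under Assumptions~\ref{ass:mon} and~\ref{ass:conc}, the following statements hold.
\begin{itemize}
\item[1)] If $\mathcal U=\{0,\Delta,\dots,M\Delta\}$, every feasible input satisfies $\sigma_t\le\sigma^{br}_t$ for all $t\le T$, and \eqref{eq:br} is optimal in \eqref{eq:ocp}.
\item[2)] For any other $\mathcal U$, there is a first-order system with one output, a limit and a horizon $T\le3$ for which \eqref{eq:br} does not maximize $J=\sigma_T$.
\end{itemize}
\end{theorem}
\begin{proof}
For point 1, scale the input so that $\Delta=1$. By \eqref{eq:Y1}, a feasible input satisfies $\sigma_t\le\sigma_{t-1}+M$ and
\begin{equation}\label{eq:bound}
\sigma_t\le\left\lfloor\frac{y_{i,\max}+\sum_{k\ge1}\pi_{i,k}\sigma_{t-k}}{g_{i,0}}\right\rfloor
\end{equation}
for all $i$ and $1\le t\le T$. The selector makes $\sigma_t$ equal to the smallest of these $p+1$ bounds. Each bound is increasing in $\sigma_1,\dots,\sigma_{t-1}$, so $\sigma_t\le\sigma_t^{br}$ follows by induction. Since the weights in \eqref{eq:J} are non-negative, the selector is optimal.

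For point 2, choose consecutive levels $\alpha<\beta<\gamma$ with $\alpha+\gamma\ne2\beta$, and let $y_t=u_t+\varepsilon u_{t-1}$.

\noindent\textit{Case 1}: $\alpha+\gamma<2\beta$. Take $\varepsilon=(\gamma-\beta)/\beta\in(0,1)$ and $y_{\max}=\gamma$. The selector first applies $\gamma$. It then applies at most $\alpha$, because $\beta+\varepsilon\gamma>\gamma$. The input $(\beta,\beta)$ is feasible and has a larger sum.

\noindent\textit{Case 2}: $\alpha+\gamma>2\beta$. Take $y_{\max}=\gamma+\varepsilon\alpha$, with $\varepsilon>0$ so small that $\beta+\varepsilon\gamma\le\gamma$ and no level lies in $(\gamma,y_{\max}]$. The selector applies $(\gamma,\beta,\beta)$. The input $(\gamma,\alpha,\gamma)$ is feasible and has a larger sum.
\end{proof}

\begin{remark}
In point 1, the optimum is unique if all weights in \eqref{eq:J} are positive. Moreover, \eqref{eq:bound} holds for every real input in $[0,M\Delta]$ that respects the limits $y_{\max}-D\Delta$. Hence quantization costs no more than tightening the limits of the continuous problem by $D\Delta$.
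\end{remark}

When the spacing is unequal, one might hope to repair the selector by a better rounding rule. The next theorem excludes any exact polynomial-time repair unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix a set $\mathcal U$ of rational levels that are not equally spaced. Given a rational instance of \eqref{eq:ocp} satisfying Assumptions~\ref{ass:mon} and~\ref{ass:conc}, it is NP-hard to decide whether the optimal value reaches a given threshold. This holds even for $J=\sigma_T$. The order, the horizon and the number of outputs are part of the instance.
\end{theorem}
\begin{proof}
Choose consecutive levels $\alpha<\beta<\gamma$ with $\alpha+\gamma\ne2\beta$. Consider a 3-SAT formula with $N$ variables. Set $T=6N$ and, for $0\le l\le N$,
\[
t_l=3N+3l,\qquad S_l=3N\gamma+l(\alpha+\beta+\gamma).
\]
Represent variable $l\in\{1,\dots,N\}$ and its negation by
\begin{align*}
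z_l&=(\sigma_{t_l-2}-S_{l-1}-\alpha)/(\beta-\alpha),\\
\bar z_l&=(\sigma_{t_l-1}-S_{l-1}-\alpha-\beta)/(\gamma-\beta).
\end{align*}
Consider the following conditions on $u\in\mathcal U^T$:
\begin{itemize}
\item[(a)] $\sigma_{t_l}=S_l$ for $0\le l\le N$;
\item[(b)] $z_l,\bar z_l\in[0,1]$ for $1\le l\le N$;
\item[(c)] in each clause, the numbers representing the literals sum to at least one.
\end{itemize}

Suppose that they hold. The three inputs starting at time $t_{l-1}$ sum to $\alpha+\beta+\gamma$. The first is $\alpha+z_l(\beta-\alpha)$ and the third is $\gamma-\bar z_l(\gamma-\beta)$. As the levels are consecutive, $z_l,\bar z_l\in\{0,1\}$. If both were one, the second input would be $\alpha+\gamma-\beta$. This number lies strictly between $\alpha$ and $\gamma$ and differs from $\beta$, so it is not a level. Thus, declaring variable $l$ true exactly when $z_l=1$ satisfies the formula.

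Conversely, a satisfying assignment gives an input satisfying (a)--(c), which we call \emph{canonical}. It starts with $3N$ copies of $\gamma$, and continues with $(\beta,\alpha,\gamma)$ for each true variable and $(\alpha,\gamma,\beta)$ for each false one.

It remains to enforce (a)--(c) by time-invariant outputs. Apart from the threshold $\sigma_T\ge S_N$, these conditions consist of inequalities of two kinds.

The first kind is $\sigma_j\le\theta$, with $3N\le j\le T$ and $\theta\ge0$. For it, we impose
\[
y_{t-1}=\sigma_t-\sigma_{t-j}\le\theta,\quad 1\le t\le T.
\]
At $t=j$, this is the required inequality. A canonical input satisfies it for $t<j$, since $\sigma$ is increasing. It also does so for $t=j+d>j$, since $d\le3N$ gives $\sigma_d=d\gamma$, while $\sigma_{j+d}\le\sigma_j+d\gamma$.

The second kind is $\sum_{j=1}^{T-1}a_j\sigma_j\ge\theta$, with $a_j\ge0$. Choose a rational $\varepsilon>0$ of polynomial size with $\varepsilon\sum_ja_j\le1$ and $\varepsilon\theta\le\beta$, and impose
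\[
y_{t-1}=\sigma_t-\varepsilon\sum_{j=1}^{T-1}a_j\sigma_{t-T+j}\le S_N-\varepsilon\theta.
\]
At $t=T$, this implies the required inequality whenever $\sigma_T\ge S_N$. A canonical input satisfies it at $t=T$. It also does so for $t<T$, since its last entry is at least $\beta$, so that $y_{t-1}\le\sigma_t\le S_N-\beta$.

All limits are non-negative. Each output has the form \eqref{eq:Y1} with $g_0=1$, $\pi_k\ge0$ and $\sum_k\pi_k\le1$, so Assumption~\ref{ass:conc} holds. The impulse responses are constant for $k\ge T$. Hence the state $x_t=(u_{t-1},\dots,u_{t-T},\sigma_{t-T})$, with inputs at negative times set to zero, gives a non-negative realization of polynomial size. Its optimal value is at least $S_N$ if and only if the formula is satisfiable.
\end{proof}

\section{STRUCTURE OF THE OPTIMAL INPUTS}\label{sec:shape}
From now on, the levels are equally spaced and scaled so that $\mathcal U=\{0,1,\dots,M\}$. We determine which sequences the optimal policy \eqref{eq:br} can generate.

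\subsection{Systems with concave step responses}
Assumption~\ref{ass:conc} imposes only one restriction: no window can contain more input than the initial window of the same length.

\begin{lemma}\label{lem:sub}
A sequence $u\in\mathcal U^T$ is generated by \eqref{eq:br} for some problem satisfying Assumptions~\ref{ass:mon} and~\ref{ass:conc} if and only if $\sigma_{s+t}\le\sigma_s+\sigma_t$ for all $s,t\ge0$ with $s+t\le T$.
\end{lemma}
\begin{proof}
Let $u$ be generated by \eqref{eq:br}. Since inputs and impulse responses are non-negative, the shifted input $u_s,u_{s+1},\dots$ is feasible from rest. Theorem~\ref{thm:opt} gives $\sigma_{s+t}-\sigma_s\le\sigma_t$.

Conversely, for $1\le k\le T$, let output $k$ be the sum of the latest $k$ inputs, with limit $\sigma_k$. Then $u$ is feasible, and no feasible input has a larger cumulative value at any time. By Theorem~\ref{thm:opt}, $u=u^{br}$.
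\end{proof}

For example, the bursts $1,1,0,0,1,1,0,0,\dots$ arise when the sum of four consecutive inputs is limited to two.

\subsection{Relaxation systems}
In a relaxation system, the selector never produces such bursts. The next lemma shows that its cumulative input cannot fall a whole level below a line and then return to it.

\begin{lemma}\label{lem:dip}
Let $u$ be generated by \eqref{eq:br} for a relaxation system. Let $\ell$ be an affine function and put $e_j=\sigma_j-\ell(j)$ for $j\in\mathbb Z$. There are no times $0\le s<r<t$ with
\[
e_s\ge0,\qquad e_r\le-1,\qquad e_t\ge0.
\]
\end{lemma}
\begin{proof}
Suppose that such times exist, and let $\omega$ be the slope of $\ell$. Since $e_r<e_s$, $e_r<e_t$ and $0\le u_j\le M$, we have $0<\omega<M$. Replace $s$ by a maximizer of $e$ on $[0,r]$. Next, replace $r$ by the first time after $s$ with $e_r\le-1$. Finally, replace $t$ by the first time after $r$ with $e_t\ge0$. Then
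\begin{equation}\label{eq:norm}
\begin{array}{ll}
e_j\le e_s,&0\le j\le s,\\
e_j>-1,&s\le j<r,\\
e_j<0,&r\le j<t.
\end{array}
\end{equation}
In particular, $u_{r-1}=\omega+e_r-e_{r-1}<M$. The selector therefore rejected the level $u_{r-1}+1$ because of some output $i$, that is, $Y_i(r,\sigma_r+1)>y_{i,\max}$. Fix this output and omit its index. We will construct a sequence $\hat Z$ that must rise and then fall, and show that \eqref{eq:relax} forbids this.

Let $z=\ell(\tau)+\delta$ be an integer. Then $z-\sigma_{\tau-k}=k\omega+(\delta-e_{\tau-k})$ is an integer, so it equals $\lceil k\omega\rceil+\lfloor\delta-e_{\tau-k}\rfloor$. Equation \eqref{eq:Y2} becomes
\begin{equation}\label{eq:floor}
Y(\tau,z)=\Phi+g_\infty z+\sum_{j<\tau}\pi_{\tau-j}\lfloor\delta-e_j\rfloor,
\end{equation}
where $\Phi=\sum_{k\ge1}\pi_k\lceil k\omega\rceil$. Sums over $j$ include all negative times, and they converge absolutely because $\pi_k$ decays geometrically. Put
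\[
w_j=\lfloor-e_j\rfloor,\qquad
\hat w_j=\begin{cases}\lfloor e_s-e_j\rfloor,&j<s,\\0,&j\ge s,\end{cases}
\]
and define
\[
Z(\tau)=\Phi+g_\infty\ell(\tau)+\sum_{j<\tau}\pi_{\tau-j}w_j.
\]
Define $\hat Z$ in the same way, with $\hat w$ in place of $w$. Using \eqref{eq:floor} with $\delta=e_s\ge0$, $\delta=e_r+1\le0$ and $\delta=e_t\ge0$, respectively, gives
\begin{equation}\label{eq:three}
\begin{aligned}
\hat Z(s)&\le Y(s,\sigma_s)\le y_{\max},\\
Z(r)&\ge Y(r,\sigma_r+1)>y_{\max},\\
Z(t)&\le Y(t,\sigma_t)\le y_{\max}.
\end{aligned}
\end{equation}

By \eqref{eq:norm} and $e_s\ge0$, we have $w_j\le\hat w_j$ for $j<r$, and $w_j\ge\hat w_j$ for $r\le j<t$. Thus $Z(r)\le\hat Z(r)$. Since $\pi_k$ is decreasing by \eqref{eq:relax}, we also have
\begin{align*}
Z(t)-\hat Z(t)&\ge\sum_{j<r}\pi_{t-j}(w_j-\hat w_j)\\
&\ge Z(r)-\hat Z(r).
\end{align*}
Combining these two inequalities with \eqref{eq:three} yields
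\begin{equation}\label{eq:peak}
\hat Z(s)<\hat Z(r)\quad\text{and}\quad\hat Z(t)<\hat Z(r).
\end{equation}

For $\tau\ge s$, the increment $d_\tau=\hat Z(\tau+1)-\hat Z(\tau)$ is
\[
d_\tau=g_\infty\omega-\sum_{j<s}\rho_{\tau-j}\hat w_j,
\]
where
\[
\rho_k=\pi_k-\pi_{k+1}=\sum_mc_m(1-\lambda_m)^2\lambda_m^{k-1}.
\]
By \eqref{eq:peak}, there are $s\le\tau<\tau'$ with $d_\tau>0>d_{\tau'}$. If no $\lambda_m$ lies in $(0,1)$, then $\rho_k=0$ for $k\ge2$. This gives $d_{\tau'}=g_\infty\omega\ge0$, a contradiction.

Otherwise, $\rho$ is positive and decreasing, and it is log-convex by the Cauchy--Schwarz inequality. Hence the ratio $\rho_{\tau'-j}/\rho_{\tau-j}$ lies in $(0,1]$ and is decreasing in $j<s$. Now $\hat w_j\ge0$ for $j\ge0$ by \eqref{eq:norm}. For $j<0$, the sequence $\hat w_j=\lfloor e_s+\ell(j)\rfloor$ is increasing and unbounded below. There is therefore a $j_0<0$ such that $\hat w_j<0$ exactly when $j\le j_0$. With $\kappa=\rho_{\tau'-j_0}/\rho_{\tau-j_0}$, it follows that
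\[
\rho_{\tau'-j}\hat w_j\le\kappa\rho_{\tau-j}\hat w_j\quad\text{for all }j<s.
\]
Since $\kappa\le1$ and $g_\infty\omega\ge0$, summing gives $d_{\tau'}\ge\kappa d_\tau>0$, again a contradiction.
\end{proof}

We will show that Lemmas~\ref{lem:sub} and~\ref{lem:dip} contain all the restrictions that relaxation systems impose. They can be expressed together as follows.

\begin{definition}
A sequence $u\in\mathcal U^T$ is a \emph{modulated decreasing signal} if there are real numbers $v_0\ge\dots\ge v_{T-1}\ge0$ such that
\begin{equation}\label{eq:sd}
\sigma_t=\lceil\phi_t\rceil,\qquad\phi_t=\sum_{k=0}^{t-1}v_k,\qquad 0\le t\le T.
\end{equation}
\end{definition}

In other words, $u$ is the response to $v$ of a first-order sigma-delta modulator that rounds upward and starts from zero. The next lemma will be used to construct a system that generates a given sequence of this kind. Its proof adapts the classical rotation number argument for circle maps.

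\begin{lemma}\label{lem:lag}
Let $u$ satisfy \eqref{eq:sd}, let $\lambda\in(0,1]$, and define $\eta_0=0$ and $\eta_{j+1}=\lambda\eta_j+u_j$. There are no times $0\le s<r<t\le T$ with $\min\{\eta_s,\eta_t\}\ge\eta_r+1$.
\end{lemma}
\begin{proof}
Suppose otherwise, and put $b=\eta_r+1$. Then $\eta$ crosses the band $(b-1,b)$ downward and later upward. More precisely, there are $s_0<s_1\le r\le t_0<t_1$ with
\[
\eta_{s_0},\eta_{t_1}\ge b,\qquad\eta_{s_1},\eta_{t_0}\le b-1,
\]
and with $b-1<\eta_j<b$ whenever $s_0<j<s_1$ or $t_0<j<t_1$. The sequence $\xi_j=\sigma_j-\eta_j+b$ satisfies
\[
\xi_{j+1}=\lambda\xi_j+(1-\lambda)(\sigma_j+b).
\]
When $\eta_j$ is inside the band, $\lfloor\xi_j\rfloor=\sigma_j$. At such times, $\xi_{j+1}=H(\xi_j)$, where
\[
H(\xi)=\lambda\xi+(1-\lambda)(\lfloor\xi\rfloor+b).
\]
The map $H$ is strictly increasing and $H(\xi+1)=H(\xi)+1$. Put
\begin{align*}
q&=s_1-s_0,&a&=\sigma_{s_1}-\sigma_{s_0}+1,\\
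q'&=t_1-t_0,&a'&=\sigma_{t_1}-\sigma_{t_0}-1.
\end{align*}

On the downward crossing, $\xi_{s_0}\le\sigma_{s_0}$, so $\xi_{s_0+1}\le H(\sigma_{s_0})$. Iterating gives
\[
\sigma_{s_1}+1\le\xi_{s_1}\le H^q(\sigma_{s_0}).
\]
Hence $H^q(k)\ge k+a$ for every integer $k$.

On the upward crossing, $\xi_{t_0}\ge\sigma_{t_0}+1$. Every $\xi<\sigma_{t_0}+1$ therefore satisfies $H(\xi)<\xi_{t_0+1}$, and so $H^{q'}(\xi)<\xi_{t_1}\le\sigma_{t_1}$. Hence, for every integer $k$, $\xi<k$ implies $H^{q'}(\xi)<k+a'$.

Applying these two estimates repeatedly, we obtain
\[
q'a\le H^{qq'}(0)<1+qa'.
\]
The outer terms are integers, so $a/q\le a'/q'$. However, \eqref{eq:sd} and the fact that $v$ is decreasing give
\[
\frac aq>\frac{\phi_{s_1}-\phi_{s_0}}{q}\ge\frac{\phi_{t_1}-\phi_{t_0}}{q'}>\frac{a'}{q'},
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:shape}
Let $\mathcal U=\{0,\dots,M\}$. A sequence $u\in\mathcal U^T$ is generated by the optimal policy \eqref{eq:br}, for some relaxation system at rest and some constant limits, if and only if it is a modulated decreasing signal. Every such sequence can be generated using $T$ outputs of first order.
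\end{theorem}
\begin{proof}
\textit{Necessity.} If $u=0$, take $v=0$. Otherwise, Lemma~\ref{lem:sub} gives $\sigma_1\ge1$. For $\varepsilon\ge0$, let $\psi_\varepsilon$ be the least concave majorant on $[0,T]$ of the points
\[
(0,0)\quad\text{and}\quad(t,\sigma_t-1+\varepsilon),\quad1\le t\le T.
\]
The heights of these points are increasing, so $\psi_\varepsilon$ is increasing. Also, $\psi_\varepsilon(0)=0$.

We claim that $\psi_0(r)<\sigma_r$ for $1\le r\le T$. If not, the line through two of the points defining $\psi_0$, at times $s<r<t$, has value at least $\sigma_r$ at $r$. Let $\ell$ be this line raised by one. Then $\sigma_r\le\ell(r)-1$ and $\sigma_t=\ell(t)$. If $s\ge1$, then $\sigma_s=\ell(s)$, contradicting Lemma~\ref{lem:dip}. If $s=0$, then $\ell(j)=1+\omega j$ for some $\omega$, and $\sigma_r\le\omega r$. Write $t=qr+s'$ with $0\le s'<r$. Lemma~\ref{lem:sub} gives
\[
\sigma_{s'}\ge\sigma_t-q\sigma_r\ge1+\omega s'=\ell(s'),
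\]
so the times $s',r,t$ contradict Lemma~\ref{lem:dip}. This proves the claim.

For small $\varepsilon>0$ and all $1\le r\le T$, we now have
\[
\sigma_r-1<\psi_\varepsilon(r)\le\psi_0(r)+\varepsilon\le\sigma_r.
\]
Thus \eqref{eq:sd} holds with $v_t=\psi_\varepsilon(t+1)-\psi_\varepsilon(t)$.

\textit{Sufficiency.} Let $u$ satisfy \eqref{eq:sd} and fix $r\in\{1,\dots,T\}$. We seek $\lambda\in(0,1]$ for which the sequence $\eta$ of Lemma~\ref{lem:lag} satisfies
\begin{equation}\label{eq:sep}
\max_{0\le j\le T}\eta_j<\eta_r+1.
\end{equation}
Let $\Lambda_-$ be the set of $\lambda$ for which $\eta_j\ge\eta_r+1$ at some $j<r$. Define $\Lambda_+$ likewise with $j>r$. Both sets are closed in $(0,1]$, and they are disjoint by Lemma~\ref{lem:lag}. At $\lambda=1$ we have $\eta=\sigma$, so $1\notin\Lambda_-$.

For $\lambda<1$ and $r<t\le T$, equation \eqref{eq:Y2} gives
\[
\eta_r+1-\eta_t=(1-\lambda)\sum_{k\ge1}n_k\lambda^{k-1},
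\]
with bounded integer coefficients
\[
n_k=1+(\sigma_r-\sigma_{r-k})-(\sigma_t-\sigma_{t-k}).
\]
For $k\le r$, we have $\phi_r-\phi_{r-k}\ge\phi_t-\phi_{t-k}$. Since $0\le\sigma_j-\phi_j<1$, this gives $n_k>-1$, and hence $n_k\ge0$. For $k=r$, it gives $n_r>0$, because $\sigma_0=\phi_0$. The first non-zero coefficient is thus positive for every $t$. Consequently, all sufficiently small $\lambda$ lie outside $\Lambda_+$.

The interval $(0,1]$ is connected, so it is not the union of two disjoint closed proper subsets. Some $\lambda_r$ therefore satisfies \eqref{eq:sep}. Let output $r$ have impulse response $\lambda_r^k$, and let its limit be the left side of \eqref{eq:sep}. These $T$ outputs are realized by $A=C=\operatorname{diag}(\lambda_1,\dots,\lambda_T)$ and $B=D=(1,\dots,1)^\top$. Under $u$, output $r$ equals $\eta_j$ at time $j-1$. Hence $u$ is feasible, while any larger level at time $r-1$ would violate limit $r$. By induction on time, \eqref{eq:br} generates $u$.
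\end{proof}

\begin{remark}\label{rem:stages}
For a relaxation system, let $\psi$ be the least concave majorant of $\sigma^{br}$ on $[0,T]$. Lemma~\ref{lem:dip} gives $\sigma^{br}_t=\lfloor\psi(t)\rfloor$. On a maximal linear piece of $\psi$ that starts at time $s$ and has slope $a/q$ in lowest terms, this means
\[
u^{br}_{s+k}=\lfloor(k+1)a/q\rfloor-\lfloor ka/q\rfloor.
\]
The input thus consists of stages with strictly decreasing mean values. Each stage repeats a Christoffel word, which spreads $a$ units as evenly as possible over $q$ steps. The link between such words and convex lattice paths is known from digital geometry~\cite{BLPR}.
\end{remark}

\subsection{Long horizons}
We return to general systems satisfying Assumption~\ref{ass:conc}. If some $g_{i,\infty}>0$, then \eqref{eq:Y2} bounds $\sigma_t$, and the input is eventually zero. Otherwise, each $g_i$ is a linear recurrence sequence tending to zero, so it decays geometrically. The functions
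\[
\Phi_i(\omega)=\sum_{k\ge1}\pi_{i,k}\lceil k\omega\rceil
\]
are then finite, increasing and left-continuous, with $\Phi_i(0)=0$. Let $\omega^\star$ be the largest $\omega\in[0,M]$ such that $\Phi_i(\omega)\le y_{i,\max}$ for all $i$.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:mon} and~\ref{ass:conc} hold, $\mathcal U=\{0,\dots,M\}$, and $g_{i,\infty}=0$ for all $i$. Then $\sigma^{br}_t-\omega^\star t$ is non-negative and bounded for $t\ge0$. If, in addition, \eqref{eq:sys} is a relaxation system and $\omega^\star$ is rational, then $\sigma^{br}_t=\lfloor\omega^\star t+c\rfloor$ for some $c$ and all large $t$.
\end{theorem}
\begin{proof}
Consider the input with cumulative values $\lceil\omega^\star t\rceil$, $t\ge0$. Its entries lie in $\mathcal U$, and any $k$ consecutive entries sum to at most $\lceil k\omega^\star\rceil$. It is feasible by \eqref{eq:Y2}, so Theorem~\ref{thm:opt} gives the lower bound.

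Write $\sigma=\sigma^{br}$ and $e_t=\sigma_t-\omega^\star t$ for $t\in\mathbb Z$. The upper bound is clear if $\omega^\star=M$. Otherwise, some output satisfies $\Phi_i(\omega)>y_{i,\max}$ for all $\omega>\omega^\star$. Fix it and omit its index. The right limit of $\Phi$ at $\omega^\star$ satisfies
\[
\Phi^+=\sum_{k\ge1}\pi_k(\lfloor k\omega^\star\rfloor+1)\ge y_{\max}.
\]
The inequality is strict if $\pi$ has finite support, since $\Phi$ is then constant just to the right of $\omega^\star$.

The non-negative sequence $\pi$ eventually obeys a stable linear recurrence, of some order $N\ge1$. With $P_t=\pi_{t-N+1}+\dots+\pi_t$, there is therefore a constant $R$ such that
\begin{equation}\label{eq:tail}
\sum_{l\ge1}l\,\pi_{t+l}\le RP_t\quad\text{for all large }t.
\end{equation}

Suppose that $e_t$ is unbounded for $t\ge0$. Choose a large $t$ such that $e_t>1+(N+R)M$ and $e_t>e_j$ for $0\le j<t$. The integers
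\[
m_k=\sigma_t-\sigma_{t-k}-\lfloor k\omega^\star\rfloor-1
\]
satisfy $m_k\ge e_t-e_{t-k}-1$. It follows that $m_k\ge0$ for $k\le t$, that $m_k\ge e_t-NM-1$ for $t-N<k\le t$, and that $m_{t+l}\ge-Ml$ for $l\ge1$. By \eqref{eq:Y2} and \eqref{eq:tail},
\begin{align*}
y_{t-1}&=\Phi^++\sum_{k\ge1}\pi_km_k\\
&\ge\Phi^++\bigl(e_t-1-(N+R)M\bigr)P_t.
\end{align*}
If $P_t>0$, this exceeds $y_{\max}$. If $P_t=0$, then $\pi$ has finite support by \eqref{eq:tail}, and again $y_{t-1}>y_{\max}$. Both cases contradict feasibility.

For the last statement, $e_t$ takes finitely many values for $t\ge0$. Let $c=\limsup_te_t$, and choose $s$ with $e_s=c$ and $e_j\le c$ for $j\ge s$. The value $c$ recurs infinitely often. Lemma~\ref{lem:dip}, with $\ell(j)=\omega^\star j+c$, gives $c-1<e_j\le c$ for all $j\ge s$, as required.
\end{proof}

The jumps of $\Phi_i$ make the optimal rate a staircase function of the limits, as in the first-order case~\cite{NS,Hata}. For example, let $g_k=2^{-k}+(3/4)^k$. Then $\Phi$ jumps from $76/21$ to $92/21$ at $\omega=1/2$. Raising the limit across this entire interval leaves the best possible rate at $1/2$.

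\section{APPLICATION TO FAST CHARGING}\label{sec:app}
We now revisit the two battery models in \cite[Section~VI]{TDJ}, starting from rest, for a charger with equally spaced current levels. An on--off pulse charger is the case $M=1$.

\subsection{Single-particle models}
After Euler discretization and the output shift used in~\cite{TDJ}, the impulse response of the surface concentration has the form \eqref{eq:relax}, with poles $1-a_1t_s$, $1-a_2t_s$ and $1$. Here $a_1,a_2>0$ are model parameters and $t_s$ is the sampling time. For $t_s\le1/\max\{a_1,a_2\}$, this is a relaxation system. By Theorem~\ref{thm:opt}, the selector maximizes the stored charge at every time. By Remark~\ref{rem:stages}, it does so through periodic stages of decreasing mean current.

\subsection{Equivalent-circuit models}
The discretized circuit with two RC links has $g_0=R_0$ and
\[
g_k=r_1\lambda_1^{k-1}+r_2\lambda_2^{k-1}+r_3,\quad k\ge1,
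\]
where $R_0$ is the series resistance and the $r_m>0$ are proportional to $t_s$. It is a relaxation system if $\lambda_1,\lambda_2\in(0,1)$ and
\[
R_0\ge r_1/\lambda_1+r_2/\lambda_2+r_3,
\]
since any excess in $R_0$ is a mode with $\lambda=0$. For the parameters in~\cite{TDJ}, $R_0=10^{-3}\,\Omega$ and the right side is below $2\times10^{-7}\,\Omega$. The same conclusions therefore apply.

A small example can be checked by hand. Let $g_k=2^{-k}+0.1$, $y_{\max}=2.3$ and $\mathcal U=\{0,1\}$. With exponents denoting repetition, the selector produces
\[
1^4\,(01)^5\,(001)^2\,(0001)
\]
and then stays off. The constant-current phase is followed by duty ratios $1/2$, $1/3$ and $1/4$, and the total charge is $12$. The total charge of the continuous bang-ride input tends to $23$. By Theorem~\ref{thm:opt}, modulating that input must eventually violate the limit. The decreasing signal in Theorem~\ref{thm:shape} is therefore, in general, different from the continuous optimum.

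\section{CONCLUSIONS}\label{sec:conc}
For linear monotone problems that start from rest and have constant limits and increasing concave step responses, the spacing of the actuator levels decides whether selector control is always optimal. Equal spacing preserves optimality, while any other rational spacing makes the general problem NP-hard. With equal spacing, the inputs that the selector generates in relaxation systems are exactly the modulated decreasing signals. The riding phase is then replaced by evenly spread pulses whose mean value falls in stages. Our hardness proof uses many outputs that are not of relaxation type. We have not determined the complexity of unequal spacing for a single relaxation output.

\end{document}
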